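\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\Inc}{\mathbb{I}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Qp}{\mathsf{Q}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cum}{cum}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
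\title{Self-Supervision Suffices for Robust Tensor PCA:\\ Exact Recovery under Incoherence Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep unfolded methods for robust tensor principal component analysis (RTPCA) are trained without labels, by minimizing the $\ell_1$ distance from their output to the corrupted observation. Their guarantees, however, cover only parameters computed from the ground truth. We prove that the label-free loss is a valid substitute for the supervised error, on a single observation and uniformly over all incoherent outputs. For any clean tensor, any network and any fraction below one half of randomly located outliers, the incoherent output of least loss is within a constant factor of the best one. In particular, an incoherent ground truth is the unique global minimizer of the loss among incoherent tensors. For an $n\times n\times I_3$ tensor with $N$ entries, tubal rank $R$ and incoherence $\mu$, this needs only $\mu R\lesssim n/(\log N(\log\log N)^3)$, which is optimal up to the $\log\log$ factors. Neither joint incoherence nor a bound on the condition number is assumed, and the result appears to be new even for matrices. We also give evidence that the global minimizer cannot always be found efficiently. At tubal rank one, low-degree estimators fail once $\mu^2I_3$ is polynomially larger than $n$, and recovery is as hard as planted clique once $I_3$ is polynomially larger than $n^2$.
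\end{abstract}

\begin{IEEEkeywords}
Tensor singular value decomposition, robust tensor PCA, self-supervised learning, deep unfolding, joint incoherence, statistical--computational gap.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{obust} principal component analysis (RPCA) \cite{candes} splits a data matrix into a low-rank part and a sparse part. Robust tensor PCA (RTPCA) does the same for a multiway array such as a video,
\begin{equation}\label{eq:model}
\Y=\X_\star+\SC_\star\in\mathbb{R}^{I_1\times I_2\times I_3}.
\end{equation}
Under the tensor singular value decomposition (t-SVD) \cite{kilmer,lu}, low rank means that every frontal slice of $\X_\star$ has rank at most $R$ after a Fourier transform along the third mode. In this introduction we take $I_1=I_2=n$ and write $N$ for the number of entries.

Feng \textit{et al.} \cite{feng} recently treated \eqref{eq:model} by scaled gradient descent. Two features of their work motivate ours. First, they assume only a weak form of $\mu$-incoherence, averaged over the frequencies. Under it they prove linear convergence when the outlier fraction in each slice is at most $10^{-4}/(\mu\kappa(RI_3)^{1.5})$, where $\kappa$ is the condition number. Second, the thresholds in that theorem depend on $\X_\star$, so they unfold the iteration into a network and train it on $\Y$ alone. The training objective is a multiple of
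\begin{equation}\label{eq:loss}
\ell(\X)=\|\Y-\X\|_1 .
\end{equation}
The trained network works well with $10\%$ to $30\%$ of random outliers, far outside the range of the theorem. But no result links a smaller loss to a smaller error, and without some restriction there is no link. If $\SC_\star$ has one nonzero entry, larger than $\|\X_\star\|_1$, then $\SC_\star$ has tubal rank one and $\ell(\SC_\star)<\ell(\X_\star)$.

This leaves two questions. When can the label-free loss replace the supervised error? And does incoherence alone even determine $\X_\star$ when a constant fraction of the entries is corrupted at random? Known guarantees for such outliers also require \emph{joint incoherence}, an entrywise bound on the product of the left and right singular tensors \cite{candes,lu}. Ordinary incoherence implies that bound only when $(\mu R)^2I_3\lesssim n/\log^2N$. This excludes every cubic tensor, and for matrices it stops at rank $\sqrt n$.

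We answer both questions with one inequality. Our contributions are the following.
\begin{itemize}
\item We prove that, simultaneously for all incoherent $\X$, the excess loss $\ell(\X)-\ell(\X_\star)$ is comparable to $\|\X-\X_\star\|_1$, up to the distance of $\X_\star$ from the incoherent tensors (Theorem~\ref{thm:main}). Label-free selection among incoherent outputs is therefore within a constant factor of supervised selection. Nothing is assumed about the clean tensor or the network.
\item We deduce that incoherence alone gives exact recovery whenever $\mu R\lesssim n/(\log N(\log\log N)^3)$. The outlier fraction may be any constant below $1/2$, or below $1$ if the signs are symmetric, and the rank need not be known. No method succeeds for $\mu R\gg n/\log N$ (Theorem~\ref{thm:stat}).
\item We identify the tube length $I_3$ as a computational obstacle. It enters the condition above only through $\log N$. Yet long tubes make recovery hard for low-degree polynomials, and under the planted clique hypothesis, already at tubal rank one (Theorem~\ref{thm:comp}).
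\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:methods} describes the training rule. Section~\ref{sec:theory} states its guarantees, and Section~\ref{sec:limits} shows how far they can be improved. Section~\ref{sec:concl} concludes. The supplementary material contains the remaining proofs.

\section{Related works}\label{sec:related}
For adversarial outliers, matrix RPCA tolerates a fraction of order $1/(\mu r)$ per row and column at rank $r$ \cite{chandra,hsu}. Applied to the block circulant matrix of a tensor, this gives the order $1/(\mu RI_3)$. Scaled gradient methods \cite{tong,feng,wu} are fast, but their proved tolerance is smaller. Our theorem allows adversarial outliers of order $1/(\mu RI_3)$ in addition to the random ones. We do not claim that order as new.

For random outliers, Cand\`es \textit{et al.} \cite{candes} and Lu \textit{et al.} \cite{lu} proved exact recovery by convex programming under joint incoherence. Chen \cite{chen} showed for matrices that joint incoherence is needed in polynomial time under the planted clique hypothesis, and that $\mu r\lesssim n/\log n$ is needed by every method. We know of no earlier proof that the latter condition is nearly sufficient. The consistency results of d'Orsi \textit{et al.} \cite{dorsi} rely on an entrywise bound on the matrix.

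The loss \eqref{eq:loss} has mostly been analyzed locally. The closest work is that of Gong, Lai and Ma \cite{gong}. They bound the $\ell_1$ mass that a random support captures on the tangent space at the true matrix. This shows that the truth is a local minimizer for $r\lesssim\sqrt{n/\mu}/\log n$ and outlier fraction $O(1/\log n)$. They also note that it need not be a global one. We work on the whole nonlinear set of incoherent tensors. Global statements were known for Gaussian measurements \cite{lizhu}, where incoherence plays no role.

Unfolded RPCA was trained with labels in \cite{cai}. The label-free $\ell_1$ loss is used in \cite{herrera,dong,feng}. Self-supervised losses are usually justified by identities that hold in expectation \cite{tachella}. Training on a single tensor calls for a statement about one realization that is uniform in the output.

Our proof uses several known ideas. Maurey's empirical method \cite{pisier} is used much as for restricted isometries \cite{rv}. The recursion on diameters is an instance of van Handel's contraction principle \cite{vh}, and the pairing count is familiar from noncommutative Khintchine inequalities \cite{buchholz}. The minrank bound for random graphs \cite{grw} is a combinatorial relative of Theorem~\ref{thm:uniform}. The new ingredient is Lemma~\ref{lm:key}, which lets these tools act on all incoherent subspaces at once. Our low-degree bound uses the cumulant method of Schramm and Wein \cite{sw}, on a model related to multi-frequency synchronization \cite{kbk,zli}.

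\section{Notation and Preliminaries}\label{sec:prelim}
Tensors have size $I_1\times I_2\times I_3$ and may be complex. Put $n=\min(I_1,I_2)$, $N=I_1I_2I_3\ge2$ and $L=\log(2N)$. Entries are indexed by $e=(i,j,t)$ with $t\in\mathbb{Z}_{I_3}$, and $\EC_e$ is the standard basis tensor. Fixing $i$ gives a horizontal slice and fixing $j$ gives a lateral slice. The norms $\|\cdot\|_1$, $\|\cdot\|_\fro$, $\|\cdot\|_\infty$ and the inner product are entrywise, and $\|\cdot\|_2$ is the spectral norm. The letters $C,C_0,C_1$ denote absolute constants.

\begin{definition}[\textbf{Fourier slices}]
Let $\omega=\exp(-2\pi\mathrm{i}/I_3)$. The Fourier slices of $\X$ are
\[
\widehat{\mat X}^{(k)}=I_3^{-1/2}\sum_t\omega^{kt}\X(:,:,t),\qquad k\in\mathbb{Z}_{I_3}.
\]
This transform preserves inner products. The tubal rank of $\X$ is the largest rank of a Fourier slice.
\end{definition}

\begin{definition}[\textbf{Slice projections}]
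Let $\mat P_\X^{(k)}$ and $\mat Q_\X^{(k)}$ be the orthogonal projectors onto the ranges of $\widehat{\mat X}^{(k)}$ and of its adjoint. The maps $\Pp_\X$ and $\Qp_\X$ replace each Fourier slice $\widehat{\mat Z}^{(k)}$ of a tensor by $\mat P_\X^{(k)}\widehat{\mat Z}^{(k)}$ and by $\widehat{\mat Z}^{(k)}\mat Q_\X^{(k)}$, respectively.
\end{definition}

\begin{definition}[\textbf{Coherence}]
The coherence $\nu(\X)$ is the larger of
\[
\max_i\frac{I_1}{I_3}\sum_k[\mat P_\X^{(k)}]_{ii}
\quad\text{and}\quad
\max_j\frac{I_2}{I_3}\sum_k[\mat Q_\X^{(k)}]_{jj}.
\]
We write $\Inc_\nu=\{\X:\nu(\X)\le\nu\}$, and
\[
\rho=\nu/n,\qquad \Lambda=\log(\mathrm{e}/\rho).
\]
\end{definition}

A tensor of tubal rank $R$ that is $\mu$-incoherent in the sense of \cite[Assumption~1]{feng} belongs to $\Inc_{\mu R}$. The set $\Inc_\nu$ also contains tensors with some Fourier slices of full rank. It equals $\{0\}$ for $\nu<1/I_3$ and contains everything for $\nu\ge n$. Unless stated otherwise we take $1/I_3\le\nu\le n$, so that $1/N\le\rho\le1$.

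\section{Methods}\label{sec:methods}
\subsection{Model}
We keep the loss \eqref{eq:loss} and replace the rank constraint by a coherence constraint:
\begin{equation}\label{eq:decoder}
\min_{\X\ \text{real}}\ \|\Y-\X\|_1\quad\text{s.t.}\quad\nu(\X)\le\nu .
\end{equation}
The constraint removes the spurious solution described in the introduction, whose coherence is at least $n$.

\subsection{Algorithm}
In practice \eqref{eq:decoder} is searched over the outputs of a network. Algorithm~\ref{alg} states the resulting rule. The candidates may depend on $\Y$ in any way.

\begin{algorithm}[t]
\caption{Label-free selection}\label{alg}
\KwIn{$\Y$, a level $\nu$, real candidates $\X_1,\X_2,\dots$}
Discard every candidate with $\nu(\X_m)>\nu$\;
Evaluate $\|\Y-\X_m\|_1$ for the others\;
\KwOut{A remaining candidate $\X_{\rm out}$ of least loss.}
\end{algorithm}

\subsection{Parameter learning}
For the network RTPCA-LSGD of \cite{feng}, a candidate is the output for one value of its four parameters $(\zeta_0,\zeta_1,\tau,\eta)$. These values may come from a grid or from the steps of backpropagation. The depth and the tubal rank can be selected in the same way. The only change to the training procedure is the coherence test.

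\subsection{Computational complexity}
For a candidate given by two factors of width $R$, thin SVDs yield $\nu(\X)$ in $O((I_1+I_2)I_3R(R+\log I_3))$ operations. The loss costs $O(N(R+\log I_3))$, the order of one network layer. We do not claim that \eqref{eq:decoder} can be solved efficiently over all of $\Inc_\nu$. Section~\ref{sec:limits} gives evidence that it cannot.

\section{Theoretical Results}\label{sec:theory}
We write $\SC_\star=\SC_{\rm a}+\SC_{\rm r}$, with an adversarial part and a random part.

\begin{assumption}[\textbf{Adversarial outliers}]\label{as:adv}
In each horizontal and each lateral slice of $\SC_{\rm a}$, the fraction of nonzero entries is at most $\alpha_0$. The tensor $\SC_{\rm a}$ may depend on $\X_\star$ and $\SC_{\rm r}$.
\end{assumption}

Call a random tensor \emph{$b$-independent} if its index set has a fixed partition into $b$ classes such that the entries within each class are mutually independent.

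\begin{assumption}[\textbf{Random outliers}]\label{as:rand}
One of the following holds.
\begin{itemize}
\item[(a)] $\supp(\SC_{\rm r})\subseteq\Omega$, where the indicator tensor of $\Omega$ is $b$-independent and $\Pr(e\in\Omega)\le\alpha$ for all $e$. The values are arbitrary and may depend on $\Omega$. Put $\gamma=1-2\alpha$.
\item[(b)] The tensor $\sign(\SC_{\rm r})$ is $b$-independent, and each of its entries has mean zero and is nonzero with probability at most $\alpha$. The magnitudes are arbitrary. Put $\gamma=1-\alpha$.
\end{itemize}
\end{assumption}

\begin{remark}
Salt-and-pepper noise satisfies (a) with $b=1$. Suppose instead that occluders appear independently at each position, and each lies in a $w_1\times w_2\times w_3$ box anchored there. Grouping indices by their residues modulo $(w_1,w_2,w_3)$ gives (a) with $b=w_1w_2w_3$.
\end{remark}

\begin{theorem}[\textbf{Equivalence of the two losses}]\label{thm:main}
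Let $\X_\star$ be any fixed real tensor, and let $\Delta_\nu$ be its $\ell_1$ distance to the real tensors in $\Inc_\nu$. Under Assumptions~\ref{as:adv} and \ref{as:rand}, suppose that
\begin{equation}\label{eq:margin}
\gamma_\nu:=\gamma-6\alpha_0\nu I_3-C_0\sqrt{b\rho\Lambda^3L}>0 .
\end{equation}
Then with probability at least $1-N^{-10}$, every real $\X\in\Inc_\nu$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\gamma_\nu\|\X-\X_\star\|_1-2\Delta_\nu&\le\ell(\X)-\ell(\X_\star)\\
&\le\|\X-\X_\star\|_1 .
\end{aligned}
\end{equation}
If $\SC_{\rm r}=0$, then \eqref{eq:main} holds surely with $\gamma_\nu=1-6\alpha_0\nu I_3$, for any $\nu>0$ that makes this number positive.
\end{theorem}

\begin{corollary}[\textbf{Guaranteed learning and recovery}]\label{cor}
On the event of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] For every list of candidates, the output of Algorithm~\ref{alg} obeys
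\[
\|\X_{\rm out}-\X_\star\|_1\le\frac{3}{\gamma_\nu}\min_{m:\,\nu(\X_m)\le\nu}\|\X_m-\X_\star\|_1 .
\]
\item[(ii)] If $\X_\star\in\Inc_\nu$, then $3$ can be replaced by $1$, and $\X_\star$ is the unique solution of \eqref{eq:decoder}.
\end{itemize}
\end{corollary}

\begin{remark}
Fix $\gamma>0$ and take $b=1$, $\alpha_0=0$. Three consequences deserve mention.
\begin{itemize}
\item \textbf{Claim 1}: Ground truth would improve the choice among incoherent outputs by at most a constant factor. There is no additive generalization error, whatever the number of parameters.
\item \textbf{Claim 2}: For large $N$, \eqref{eq:margin} holds at the level $\nu=c_\gamma n/(\log N(\log\log N)^3)$. This one level recovers any fixed tensor with $\mu R\le\nu$, whatever its condition number, and without knowledge of $\mu$ or $R$.
\item \textbf{Claim 3}: For bounded $\mu R$, the same outlier fraction is tolerated for all tube lengths up to $\exp(cn/\log^3n)$.
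\end{itemize}
The proof uses only that the transform is unitary with entries of equal modulus. It therefore also covers the higher-order t-SVD built on multidimensional Fourier transforms.
\end{remark}

\begin{remark}
The guarantee of \cite{feng} now passes to the trained network. Assume the hypotheses of \cite[Theorem~1]{feng}, with every Fourier slice of rank $R$, and use the notation of that paper. Its Theorems~1--3 provide parameters, depending on $\X_\star$, for which the depth-$K$ output $\X_K$ has Frobenius error at most $0.03\cdot0.6^K\sigma_{\min}/\sqrt{I_3}$. They also give $\|\mathcal A-\mathcal U_\star\|_2\le0.02$ and $\|\mathcal A\|_{2,\infty}^2\le4\mu R/I_1$ for $\mathcal A=\mathcal L_K*\mathcal Q_K*\mathit\Sigma_\star^{-1/2}$, and likewise for the right factor. Hence $\nu(\X_K)\le4\mu R/0.98^2\le5\mu R$. At $\nu=5\mu R$ we have $\gamma_\nu\ge0.997$. So every output that passes the test and has loss at most $\ell(\X_K)$ has $\ell_1$ error at most $0.031\cdot0.6^K\sqrt{I_1I_2}\,\sigma_{\min}$.
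\end{remark}

The difficulty in proving Theorem~\ref{thm:main} is that an incoherent tensor can be very sparse, while its subspaces may be chosen after seeing $\Omega$. A union bound over its degrees of freedom is then too large. We instead measure tensors by their correlation with the directions that lead from one incoherent tensor to another.

\begin{definition}[\textbf{Secant seminorm}]
For $\X_0\in\Inc_\nu$, let
\[
\|\Z\|_{\X_0}=\sup_{\X\in\Inc_\nu\setminus\{\X_0\}}\frac{|\langle\Z,\X-\X_0\rangle|}{\|\X-\X_0\|_\fro}\le\|\Z\|_\fro .
\]
\end{definition}

\begin{lemma}\label{lm:basic}
Let $\X,\X_0\in\Inc_\nu$ and $\D=\X-\X_0$, where $\nu>0$. For every $\Z$,
\begin{equation}\label{eq:split}
|\langle\Z,\D\rangle|\le(\|\Pp_\X\Z\|_\fro+\|\Qp_{\X_0}\Z\|_\fro)\|\D\|_\fro ,
\end{equation}
and the same holds with $\X$ and $\X_0$ exchanged. Moreover $\|\D\|_\fro\le2\sqrt\rho\,\|\D\|_1$, and under Assumption~\ref{as:adv},
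\begin{equation}\label{eq:adv}
\sum_{e\in\supp(\SC_{\rm a})}|d_e|\le3\alpha_0\nu I_3\|\D\|_1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lm:key}
Fix $\X_0\in\Inc_\nu$, indices $e_1,\dots,e_s$ (repetitions allowed) and complex numbers $z_l$ of modulus one. For independent uniform signs $\chi_l$,
\[
\E\Big\|\sum_{l=1}^s\chi_lz_l\EC_{e_l}\Big\|_{\X_0}\le7\sqrt{\rho\Lambda s}.
\]
\end{lemma}

Projecting the same sum onto one fixed subspace with leverage scores $\rho$ gives about $\sqrt{\rho s}$. Lemma~\ref{lm:key} says that optimizing over all incoherent tensors costs only a factor $\sqrt\Lambda$. Chaining turns this into the following statement.

\begin{theorem}[\textbf{Uniform $\ell_1$ concentration}]\label{thm:uniform}
Fix $\X_c\in\Inc_\nu$. Let $\WC$ be $b$-independent with entries in $[-1,1]$, let $\phi(z)$ be either $|z|$ or $\operatorname{Re}z$, and put
\[
F(\D)=\sum_e(w_e-\E w_e)\,\phi(d_e).
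\]
With probability at least $1-(2N)^{-15}$, every $\X\in\Inc_\nu$ satisfies
\[
|F(\X-\X_c)|\le C_1\sqrt{b\rho\Lambda^3L}\;\|\X-\X_c\|_1 .
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}]
The upper bound in \eqref{eq:main} is the triangle inequality. For the lower bound, let $\X_c$ be a real tensor in $\Inc_\nu$ at distance $\Delta_\nu$ from $\X_\star$. It exists because $\Inc_\nu$ is closed, and it is not random. Put $\D=\X-\X_c$.

In case (a), let $\WC$ be the indicator of $\Omega$. Then
\[
\|\SC_{\rm r}-\D\|_1-\|\SC_{\rm r}\|_1\ge\|\D\|_1-2\sum_ew_e|d_e| .
\]
In case (b), let $\WC=\sign(\SC_{\rm r})$. By convexity of the absolute value, the left side is at least
\[
\|\D\|_1-\sum_e|w_e||d_e|-\sum_ew_ed_e .
\]
Apply Theorem~\ref{thm:uniform} to each sum and take $C_0=2C_1$. In both cases the left side is at least $(\gamma-C_0\sqrt{b\rho\Lambda^3L})\|\D\|_1$ for all $\X$, with the stated probability. If $\SC_{\rm r}=0$, it equals $\|\D\|_1$.

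Each summand $|s_e-d_e|-|s_e|$ lies in $[-|d_e|,|d_e|]$. Adding $\SC_{\rm a}$ therefore lowers the total by at most twice the left side of \eqref{eq:adv}. Thus $\|\SC_\star-\D\|_1\ge\|\SC_\star\|_1+\gamma_\nu\|\D\|_1$, and
\begin{align*}
\ell(\X)&\ge\|\SC_\star-\D\|_1-\Delta_\nu\\
&\ge\ell(\X_\star)+\gamma_\nu(\|\X-\X_\star\|_1-\Delta_\nu)-\Delta_\nu .
\end{align*}
Since $\gamma_\nu\le1$, this proves \eqref{eq:main}.

If $\X_m$ passes the test, then $\ell(\X_{\rm out})\le\ell(\X_m)$, so \eqref{eq:main} gives
\[
\gamma_\nu\|\X_{\rm out}-\X_\star\|_1\le\|\X_m-\X_\star\|_1+2\Delta_\nu .
\]
We always have $\Delta_\nu\le\|\X_m-\X_\star\|_1$, which gives (i). If $\X_\star\in\Inc_\nu$ then $\Delta_\nu=0$, which gives (ii).
\end{proof}

\section{Statistical and Computational Limits}\label{sec:limits}
In this section $I_1=I_2=n$. All the examples have tubal rank one.

\subsection{Statistical limit}
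\begin{theorem}[\textbf{Necessary conditions}]\label{thm:stat}
Let $\nu=n/d$ for an integer $1\le d\le n/4$. There is a finite family of tensors of tubal rank one in $\Inc_\nu$ with the following properties.
\begin{itemize}
\item[(i)] Let $0<\alpha\le1/2$ and $\rho\log(nI_3)\ge2(1-2\alpha)^2/\alpha$. There are outliers as in Assumption~\ref{as:rand}(a), with $b=1$, under which no estimator recovers a uniformly random member with probability above $\exp(-\sqrt{nI_3}/4)$.
\item[(ii)] Two distinct members differ by a tensor that satisfies Assumption~\ref{as:adv} with $\alpha_0=1/(\nu I_3)$.
\end{itemize}
\end{theorem}

Thus in case (a), with $b=1$ and $\alpha$ bounded away from zero, the requirement $\rho\Lambda^3L\lesssim\gamma^2$ in \eqref{eq:margin} is necessary up to the factor $\Lambda^3$. The requirement $\alpha_0\nu I_3\lesssim1$ is necessary as well.

\subsection{Computational limit}
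We use the \emph{planted clique hypothesis} at constant density $\alpha$, in its search form (see, e.g., \cite{bbh,chen}). Plant a clique on $K$ uniformly chosen vertices of the random graph $G(V,\alpha)$. The hypothesis concerns any sequence with $V\to\infty$ and $K\le V^{1/2-\delta}$ for a fixed $\delta>0$. It states that no randomized polynomial-time algorithm finds the clique with probability at least $1/2$ along that sequence.

\begin{theorem}[\textbf{Barrier at tubal rank one}]\label{thm:comp}
Fix $0<\alpha<1/2$ and $0<\beta<1$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] Let $I_3=\lceil n^{1+\beta}\rceil^2$, and let each entry be overwritten by $1$ independently with probability $\alpha$. Under the planted clique hypothesis, no polynomial-time algorithm recovers each $\{0,1\}$-valued $\X_\star\in\Inc_{4\log n}$ of tubal rank one with probability at least $3/4$.
\item[(ii)] Let $1\le\nu\le n^{1-\beta}$ and $\nu^2I_3\ge n^{1+\beta}$. There is a random $\{0,1\}$-valued $\X_\star$ that, with probability $1-o(1)$, has tubal rank one, condition number one and coherence at most $2\nu$, and for which the following holds. If each entry is flipped independently with probability $\alpha$, then
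\[
\E\|f(\Y)-\X_\star\|_\fro^2\ge(1-o(1))\,\E\|\X_\star\|_\fro^2
\]
for every polynomial map $f$ of degree at most $c_{\alpha,\beta}(\log n/\log\log n)^2$.
\end{itemize}
\end{theorem}

\begin{remark}
When $I_3$ is polynomial in $n$, \eqref{eq:decoder} recovers these tensors exactly by Corollary~\ref{cor}. The threshold in (ii) matches convex programming up to the arbitrarily small exponent $\beta$. Indeed, \cite{lu} corrects a small constant fraction of uniformly placed outliers with fixed signs, provided that $\|\mathcal U_\star\|_{2,\infty}^2$, $\|\mathcal V_\star\|_{2,\infty}^2$ and $nI_3\|\mathcal U_\star*\mathcal V_\star^\top\|_\infty^2$ are all at most $c/\log^2(nI_3)$. Incoherence gives $\|\mathcal U_\star*\mathcal V_\star^\top\|_\infty\le\mu R/n$. So these conditions hold when $(\mu R)^2I_3\le cn/\log^2(nI_3)$.
\end{remark}

\section{Conclusions}\label{sec:concl}
Once outputs are tested for incoherence, the label-free $\ell_1$ loss is as good a training signal as the ground truth, up to a constant factor. The same inequality shows that incoherence alone makes RTPCA identifiable up to nearly linear rank and nearly exponential tube length. Joint incoherence is thus not needed for identifiability, and our lower bounds indicate that its role is computational.

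Three questions remain. The factor $\Lambda^3$ separates our sufficient and necessary conditions. For bounded coherence and $n\ll I_3\le n^2$, our evidence of hardness is a low-degree bound and not a reduction. Finally, we have shown what a small loss implies, but not that backpropagation attains it.

\clearpage
\onecolumn
\section*{Supplementary Material}
\setcounter{subsection}{0}

Part A lists elementary properties and Part B proves Lemmas~\ref{lm:basic} and \ref{lm:key}. Part C proves concentration at one scale, and Part D extends it to all scales. Parts E and F prove the two lower bounds.

\subsection{Some elementary properties}
\begin{itemize}
\item[(P1)] The maps $\Pp_\X$ and $\Qp_{\X_0}$ are commuting orthogonal projections. The first acts on each lateral slice separately and the second on each horizontal slice. For $\X\in\Inc_\nu$ and $e=(i,j,t)$,
\[
\|\Pp_\X\EC_e\|_\fro^2=\frac1{I_3}\sum_k[\mat P_\X^{(k)}]_{ii}\le\frac{\nu}{I_1}\le\rho,
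\qquad
\|\Qp_\X\EC_e\|_\fro^2\le\frac{\nu}{I_2}\le\rho .
\]
\item[(P2)] Coherence is invariant under nonzero scaling, and it does not increase when the column and row spaces of the Fourier slices shrink. The set $\Inc_\nu$ is closed. Indeed, along a convergent sequence in $\Inc_\nu$ the projectors converge on a subsequence, and the ranges of their limits contain the corresponding spaces of the limit tensor.
\item[(P3)] The function $F$ of Theorem~\ref{thm:uniform} is positively homogeneous, and $|F(\D)-F(\D')|\le2\|\D-\D'\|_1$. For fixed $\D,\D'$ and $x>0$,
\[
\Pr\big(|F(\D)-F(\D')|>x\sqrt b\,\|\D-\D'\|_\fro\big)\le2\exp(-x^2/2).
\]
To see this, argue as in \cite{janson}. Let $a_1,\dots,a_b$ be the Euclidean norms of $(\phi(d_e)-\phi(d'_e))_e$ on the $b$ classes. By Hoeffding's lemma the sum over class $m$ is sub-Gaussian with parameter $a_m$. By H\"older's inequality the total is sub-Gaussian with parameter $\sum_ma_m\le\sqrt b\,\|\D-\D'\|_\fro$.
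\end{itemize}

\subsection{Proof of Lemmas~\ref{lm:basic} and \ref{lm:key}}
\begin{proof}[\textbf{Proof of Lemma~\ref{lm:basic}}]
Write $\Pp=\Pp_\X$ and $\Qp=\Qp_{\X_0}$. Since $(\Id-\Pp)\X=0$ and $(\Id-\Qp)\X_0=0$, we have $(\Id-\Pp)(\Id-\Qp)\D=0$. That is,
\[
\D=\Qp\D+\Pp(\Id-\Qp)\D .
\]
Pairing with $\Z$ gives \eqref{eq:split}. Taking $\Z=\EC_e$ and using (P1) gives $\|\D\|_\infty\le2\sqrt\rho\,\|\D\|_\fro$. Combined with $\|\D\|_\fro^2\le\|\D\|_\infty\|\D\|_1$, this yields the Frobenius bound.

Let $\GC$ have entries $d_e/|d_e|$ on $\supp(\SC_{\rm a})\cap\supp(\D)$ and zero elsewhere. The left side of \eqref{eq:adv} equals
\[
\langle\GC,\D\rangle=\langle\Pp\GC+\Qp\GC-\Pp\Qp\GC,\D\rangle .
\]
It suffices to bound every entry of the three tensors on the right by $\alpha_0\nu I_3$. By (P1), $|\langle\EC_e,\Pp\EC_{e'}\rangle|\le\nu/I_1$, and this inner product vanishes unless $e$ and $e'$ lie in the same lateral slice. That slice has at most $\alpha_0I_1I_3$ nonzero entries of $\GC$. This bounds $\Pp\GC$, and $\Qp\GC$ is handled symmetrically.

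The absolute row sums of $\widehat{\mat G}^{(k)}$ are at most $\alpha_0I_2\sqrt{I_3}$, and its absolute column sums are at most $\alpha_0I_1\sqrt{I_3}$. Hence $\|\widehat{\mat G}^{(k)}\|_2\le\alpha_0\sqrt{N}$. By Cauchy--Schwarz,
\[
|\langle\EC_e,\Pp\Qp\GC\rangle|
\le\frac{\alpha_0\sqrt N}{\sqrt{I_3}}\sum_k\sqrt{[\mat P_\X^{(k)}]_{ii}[\mat Q_{\X_0}^{(k)}]_{jj}}
\le\alpha_0\sqrt{I_1I_2}\cdot\frac{\nu I_3}{\sqrt{I_1I_2}}=\alpha_0\nu I_3 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:key}}]
Write $e_l=(i_l,j_l,t_l)$. Let $r_i$ be the number of $l$ with $i_l=i$, and $c_j$ the number with $j_l=j$. We assign each index to the heavier of its two slices. Let $\Gamma=\{l:r_{i_l}\ge c_{j_l}\}$, let $\Z_1$ be the part of the sum over $\Gamma$, and let $\Z_2$ be the rest. By \eqref{eq:split},
\begin{equation}\label{eq:z1}
\|\Z_1\|_{\X_0}\le\sup_{\X\in\Inc_\nu}\|\Pp_\X\Z_1\|_\fro+\|\Qp_{\X_0}\Z_1\|_\fro .
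\end{equation}
As $\X_0$ is fixed, (P1) gives $\E\|\Qp_{\X_0}\Z_1\|_\fro^2\le\rho s$.

For the supremum, factor the Fourier slices of $\Z_1$ as $I_3^{-1/2}\mat A\mat W_k$, where
\[
\mat A=\operatorname{diag}(\sqrt{r_i}),\qquad
\mat W_k=\sum_{l\in\Gamma}\chi_lz_l\,\omega^{kt_l}\,r_{i_l}^{-1/2}\,\mat e_{i_l}\mat e_{j_l}^\top .
\]
Regard $l\in\Gamma$ as an edge of weight $1/r_{i_l}$ between row vertex $i_l$ and column vertex $j_l$. The total weight at a row vertex is at most $1$. A column vertex $j$ meets at most $c_j$ edges, each of weight at most $1/c_j$ by the definition of $\Gamma$. So its total weight is also at most $1$.

We claim that for every integer $p\ge1$,
\begin{equation}\label{eq:walk}
\E[(\mat W_k\mat W_k^*)^p]_{ii}\le(2p-1)!!\le p^p .
\end{equation}
Expand the entry as a sum over closed walks of length $2p$ from $i$. A walk has nonzero expectation only if it uses every edge an even number of times. Its steps can then be paired so that paired steps use the same edge, and the modulus of its term is the product of the weights over the pairs. Fix one of the $(2p-1)!!$ pairings and generate the compatible walks step by step. The second step of a pair is forced. The first step of a pair chooses an edge at the current vertex, and these choices have total weight at most $1$. So each pairing contributes at most $1$. The last inequality in \eqref{eq:walk} is the AM--GM inequality.

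Take $p=\lfloor\Lambda\rfloor$ and $\theta=\mathrm{e}p$, so that $\mathrm{e}^{-p}\le\rho$. For $x\ge0$ we have $x\le\theta+\theta^{1-p}x^p$, and hence $\mat W_k\mat W_k^*\preceq\theta\mat I+\theta^{1-p}(\mat W_k\mat W_k^*)^p$. For every $\X\in\Inc_\nu$, using $\mat P_\X^{(k)}\preceq\mat I$ in the second term,
\begin{align*}
\|\Pp_\X\Z_1\|_\fro^2&=\frac1{I_3}\sum_k\tr\big(\mat P_\X^{(k)}\mat A\mat W_k\mat W_k^*\mat A\big)\\
&\le\theta\sum_ir_i\,\frac1{I_3}\sum_k[\mat P_\X^{(k)}]_{ii}
+\frac{\theta^{1-p}}{I_3}\sum_k\sum_ir_i[(\mat W_k\mat W_k^*)^p]_{ii}.
\end{align*}
Since $\sum_ir_i=s$, the first term is at most $\theta\rho s$. The second does not depend on $\X$, and by \eqref{eq:walk} its mean is at most $\theta\mathrm{e}^{-p}s\le\theta\rho s$. Therefore \eqref{eq:z1} gives
\[
\E\|\Z_1\|_{\X_0}\le(\sqrt{2\mathrm{e}}+1)\sqrt{\rho\Lambda s}.
\]
For $\Z_2$, exchange rows and columns, and use \eqref{eq:split} with $\X$ and $\X_0$ exchanged. This gives the same bound, and $2(\sqrt{2\mathrm{e}}+1)<7$.
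\end{proof}

\subsection{Auxiliary lemma}
\begin{lemma}\label{lm:scale}
In the setting of Theorem~\ref{thm:uniform}, fix $a>0$. With probability at least $1-(2N)^{-20}$, every $\X\in\Inc_\nu$ with $\|\X-\X_c\|_1\le a$ satisfies $|F(\X-\X_c)|\le Ca\sqrt{b\rho\Lambda^3L}$.
\end{lemma}

\begin{proof}
By scaling we may assume $a=1$. Write $\D=\X-\X_c$, $J=\lfloor\log_2N\rfloor$ and $h=\lceil\log_2(1/\rho)\rceil\le2\Lambda$.

\textbf{Step 1: Profiles.}
Sort the entries of $\D$ by decreasing modulus. For $0\le j\le J$, block $j$ consists of the entries in positions $2^j,\dots,2^{j+1}-1$ of this order. Round the $\ell_1$ norm of block $j$ up to a multiple $m_j$ of $1/(J+1)$. Then $\sum_jm_j\le2$, and the number of possible profiles $(m_j)$ is at most $\binom{3J+3}{J+1}\le(2N)^3$.

Fix a profile. Let $T$ be the set of $\X\in\Inc_\nu$ such that $\|\D\|_1\le1$ and each block $j$ has $\ell_1$ norm at most $m_j$. Then $\X_c\in T$. By Lemma~\ref{lm:basic}, $T$ has Frobenius diameter at most $u_0:=4\sqrt\rho$.

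\textbf{Step 2: Approximation in the secant seminorm.}
For $0\le q\le J$, put $M_q=\sum_{q<j\le q+h}m_j$ and
\[
\delta_q=N^{-3/2}+20\sqrt{\rho\Lambda}\,2^{-q/2}M_q+2\sum_{j>q+h}2^{-j/2}m_{j-1},
\]
with all sums restricted to $j\le J$. We claim that there is a list of at most $\exp(11\cdot2^qL)$ tensors with the following property: for all $\X,\X_0\in T$, some listed $\widetilde\D$ satisfies $\|\D-\widetilde\D\|_{\X_0}\le\delta_q$. We treat three groups of blocks separately.
\begin{itemize}
\item \emph{Blocks $j\le q$.} Round these fewer than $2^{q+1}$ entries to the grid $N^{-2}(\mathbb{Z}+\mathrm{i}\mathbb{Z})$. The Frobenius error is at most $N^{-3/2}$, and there are at most $(9N^5)^{2^{q+1}}$ outcomes.
\item \emph{Blocks $q<j\le q+h$.} This part of $\D$ lies in the convex hull of the $4N$ tensors $\sqrt2M_qz\EC_e$ with $z\in\{\pm1,\pm\mathrm{i}\}$. It is thus the mean of a distribution on them. Average $2^q$ independent draws. By symmetrization and Lemma~\ref{lm:key}, applied conditionally on the draws, the expected error in $\|\cdot\|_{\X_0}$ is at most $2\cdot\sqrt2M_q\cdot7\sqrt{\rho\Lambda}\,2^{-q/2}$. Some outcome does at least this well, and there are at most $(4N)^{2^q}$ outcomes.
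\item \emph{Blocks $j>q+h$.} Discard these. Each entry of block $j$ has modulus at most $2^{1-j}m_{j-1}$, so the block has Frobenius norm at most $2\cdot2^{-j/2}m_{j-1}$.
\end{itemize}
The claim follows because $\|\cdot\|_{\X_0}\le\|\cdot\|_\fro$ and $(9N^5)^2\cdot4N\le(2N)^{11}$.

Each $m_j$ occurs in at most $h$ of the sums $M_q$. Also $2^{-h/2}\le\sqrt\rho$ and $1/N\le\sqrt\rho$. Summing geometric series gives
\begin{equation}\label{eq:sumdelta}
\sum_{q=0}^J2^{q/2}\delta_q\le\frac4N+40h\sqrt{\rho\Lambda}+10\cdot2^{-h/2}\le94\sqrt{\rho\Lambda^3}.
\end{equation}

\textbf{Step 3: From the seminorm to the Frobenius norm.}
Define $u_{q+1}=u_q/2+2\delta_q$. We build nested partitions $\Pi_0=\{T\},\Pi_1,\dots,\Pi_{J+1}$ of $T$ such that the cells of $\Pi_q$ have Frobenius diameter at most $u_q$. Each cell $A$ receives a representative $\X_A\in A$, and the root receives $\X_c$.

Given $A\in\Pi_q$, apply Step 2 with $\X_0=\X_A$, and group the elements of $A$ by their approximant. If $\X$ and $\X'$ fall in the same group, then $\|\X-\X'\|_{\X_A}\le2\delta_q$. Both belong to $\Inc_\nu$, so the definition of the seminorm gives
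\[
\|\X-\X'\|_\fro^2\le|\langle\X-\X',\X-\X_A\rangle|+|\langle\X-\X',\X'-\X_A\rangle|\le4\delta_qu_q\le u_{q+1}^2 .
\]
These groups form $\Pi_{q+1}$, and $|\Pi_{q+1}|\le\exp(22\cdot2^qL)$. The construction does not involve $\WC$.

Let $U=\sum_{q=0}^{J+1}2^{q/2}u_q$. The recursion gives $U\le u_0+U/\sqrt2+2\sqrt2\sum_q2^{q/2}\delta_q$. By \eqref{eq:sumdelta}, $U\le C\sqrt{\rho\Lambda^3}$.

\textbf{Step 4: Chaining.}
Let $A'\in\Pi_{q+1}$ have parent $A$. By (P3),
\[
|F(\X_{A'}-\X_c)-F(\X_A-\X_c)|\le10u_q\sqrt{b\,2^qL}
\]
except with probability $2\exp(-50\cdot2^qL)$. A union bound over all cells, levels and profiles gives a failure probability of at most $4(2N)^{-25}\le(2N)^{-20}$.

On the good event, take $\X\in T$ and sum these increments along its chain of cells. The sum is at most $10U\sqrt{bL}$. The last representative is within $\ell_1$ distance $\sqrt Nu_{J+1}\le U$ of $\X$, since $2^{J+1}>N$. By (P3), $|F(\X-\X_c)|\le10U\sqrt{bL}+2U$, as required.
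\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform} (uniform $\ell_1$ concentration)}
Exact recovery needs Lemma~\ref{lm:scale} at infinitely many radii. We reduce these to polynomially many cases, by showing that all radii in a gap between singular values behave alike.

\begin{proof}
If $\rho>1/3$, the claim follows from $|F(\D)|\le2\|\D\|_1$. So assume $3\nu\le n$, and put $M=32N^2$. The Fourier slices of $\X_c$ have at most $N$ nonzero singular values in total. Apply Lemma~\ref{lm:scale} in the following situations.
\begin{itemize}
\item[(E1)] Level $\nu$, center $\X_c$ and radius $2^q\sigma/M$, for each nonzero singular value $\sigma$ and each integer $0\le q\le\lceil2\log_2M\rceil$.
\item[(E2)] Level $3\nu$, center $M\GC$ and radius $2$. Here $\GC$ is obtained from $\X_c$ by replacing the singular values above some positive threshold by $1$ and the others by $0$. There are at most $N+1$ such tensors, and they lie in $\Inc_\nu$ by (P2).
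\end{itemize}
These are at most $(2N)^5$ applications, so all succeed with probability at least $1-(2N)^{-15}$. Assume that they do. Let $\X\in\Inc_\nu$ and $a=\|\X-\X_c\|_1>0$.

If $\sigma/M\le a\le M\sigma$ for some singular value $\sigma$, then one radius in (E1) lies in $[a,2a]$, and we are done.

Otherwise, divide $\X$ and $\X_c$ by $a$. This preserves the ratio to be bounded and the family in (E2). Now $\|\X-\X_c\|_1=1$, and every singular value of $\X_c$ is above $M$ or below $1/M$. Let $\X_1$ retain only those above $M$, and let $\GC$ be the corresponding tensor in (E2). Then $\|\X_c-\X_1\|_1\le N/M$, so $\D=\X-\X_1$ has $\|\D\|_\fro\le2$.

Fix a frequency. In orthonormal bases of singular vectors, the slice of $\X_1$ is $\operatorname{diag}(\mat\Sigma,\mat 0)$ with $\mat\Sigma\succeq M\mat I$. Write the slice of $\D$ in the corresponding blocks $\mat D_{11},\mat D_{12},\mat D_{21},\mat D_{22}$. The matrices $\mat B=\mat\Sigma+\mat D_{11}$ and $\mat B'=M\mat I+\mat D_{11}$ have inverses of norm at most $2/M$. Hence $\mat H=\mat D_{21}(\mat B'^{-1}-\mat B^{-1})$ has norm at most $8/M$. Define $\X'$ slice by slice:
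\[
\widehat{\mat X}=\begin{bmatrix}\mat B&\mat D_{12}\\\mat D_{21}&\mat D_{22}\end{bmatrix},
\qquad
\widehat{\mat X}'=\begin{bmatrix}\mat B'&\mat D_{12}\\\mat D_{21}&\mat D_{22}+\mat H\mat D_{12}\end{bmatrix}.
\]
If $\mat\Sigma$ is empty, the slice is left unchanged.

The two matrices have the same Schur complement $\mat S=\mat D_{22}-\mat D_{21}\mat B^{-1}\mat D_{12}$. The range of $\widehat{\mat X}$ consists of the vectors $(\mat x,\mat D_{21}\mat B^{-1}\mat x+\mat y)$ with $\mat y$ in the range of $\mat S$. The range of $\widehat{\mat X}'$ has the same description with $\mat B'$. So every unit vector in the latter range is within $8/M$ of a vector in the former. Now $\sqrt{[\mat P]_{ii}}$ is the largest modulus of the $i$-th coordinate of a unit vector in the range of a projector $\mat P$. In the original coordinates we therefore get
\[
\sqrt{[\mat P^{(k)}_{\X'}]_{ii}}\le\sqrt{[\mat P^{(k)}_{\X}]_{ii}}+\frac{16}M,
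\qquad\text{and so}\qquad
[\mat P^{(k)}_{\X'}]_{ii}\le2[\mat P^{(k)}_{\X}]_{ii}+\frac1N .
\]
The same argument applies to the adjoints. As $\max(I_1,I_2)/N\le1/I_3\le\nu$, we conclude that $\X'\in\Inc_{3\nu}$.

Finally, $\D'=\X'-M\GC$ differs from $\D$ only by the blocks $\mat H\mat D_{12}$, whose total Frobenius norm is at most $16/M$. Thus
\[
\|\D'-(\X-\X_c)\|_1\le\frac{16\sqrt N+N}{M}\le\frac1N\le\sqrt\rho ,
\]
and in particular $\|\D'\|_1\le2$. By (E2) and (P3),
\[
|F(\X-\X_c)|\le|F(\D')|+2\sqrt\rho\le2C\sqrt{3b\rho\Lambda^3L}+2\sqrt\rho .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat} (necessary conditions)}
\begin{proof}
For $z\in\{0,1\}^{n\times I_3}$, let
\[
\X_z(i,j,t)=\mathbf 1[i\le d]\,\big(3I_3\mathbf 1[t=0]+z_{jt}\big).
\]
Each Fourier slice is the indicator vector of $\{1,\dots,d\}$ times a row vector whose entries have moduli in $[2\sqrt{I_3},4\sqrt{I_3}]$. The diagonals of its two projectors are at most $1/d$ and $4/n\le1/d$. So $\X_z$ has tubal rank one and lies in $\Inc_\nu$.

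Changing one bit of $z$ changes $d$ entries of one lateral slice, and at most one entry of each horizontal slice. Since $d/(nI_3)=1/(\nu I_3)$, this proves (ii).

For (i), let the outliers flip the bit in each entry with $i\le d$, independently with probability $\alpha$. Each bit is then seen through $d$ independent binary symmetric channels. The Kullback--Leibler divergence between its two output laws is
\[
d(1-2\alpha)\log\frac{1-\alpha}{\alpha}\le\frac{(1-2\alpha)^2}{\alpha\rho}\le\frac12\log(nI_3).
\]
By the Bretagnolle--Huber inequality \cite[Lemma~2.6]{tsybakov}, the Bayes error between two equally likely laws is at least $\frac14\exp(-\mathrm{KL})$. Here this is at least $\frac14(nI_3)^{-1/2}$. For uniform $z$ the posterior is a product over the $nI_3$ bits, and their observations are independent. The best probability of recovering all of them is thus at most $(1-\frac14(nI_3)^{-1/2})^{nI_3}\le\exp(-\sqrt{nI_3}/4)$.
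\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp} (barrier at tubal rank one)}
\begin{proof}[\textbf{Proof of (i)}]
Let $q=\lceil n^{1+\beta}\rceil$. Take a planted clique instance with $V=2nq$ and $K=2n$, so that $K\le V^{1/2-\delta}$ for some fixed $\delta>0$ and all large $n$. Split the vertices into $n$ left groups and $n$ right groups, each labeled by $\{0,\dots,q-1\}$. Let $\Y(i,j,a+qa')$ indicate the edge between vertex $a$ of left group $i$ and vertex $a'$ of right group $j$. Distinct entries correspond to distinct vertex pairs.

Let $A_i$ and $A'_j$ be the sets of labels of the clique vertices in these groups, and put
\[
\X_\star(i,j,a+qa')=\mathbf 1[a\in A_i]\,\mathbf 1[a'\in A'_j].
\]
Given the clique, $\Y$ is $\X_\star$ with each entry independently overwritten by $1$ with probability $\alpha$. The $k$-th Fourier slice of $\X_\star$ has entries $I_3^{-1/2}f_i(k)g_j(k)$, where
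\[
f_i(k)=\sum_{a\in A_i}\omega^{ka},\qquad g_j(k)=\sum_{a'\in A'_j}\omega^{kqa'} .
\]

A group contains at least $t$ clique vertices with probability at most $\binom qtq^{-t}\le1/t!$. The counts in any two groups converge jointly to independent Poisson variables of mean $1$. By a union bound and Chebyshev's inequality, with probability $1-o(1)$ no group has more than $\log n$ clique vertices, and each side has at least $n/4$ groups with exactly one.

On this event $\sum_i|f_i(k)|^2\ge n/4$ for every $k$, and likewise for $g$. So the tubal rank is one. By Parseval's identity,
\[
\frac n{I_3}\sum_k[\mat P^{(k)}_{\X_\star}]_{ii}\le\frac4{I_3}\sum_k|f_i(k)|^2=4|A_i|\le4\log n ,
\]
and the same holds on the right. The support of $\X_\star$ reveals the whole clique. An algorithm as in (i) would therefore find it with probability at least $3/4-o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
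Write $m=I_3$ and $p=1/\nu$. Let $u_i,v_j$ be Bernoulli($p$), and let $a_i,a'_j$ be uniform on $\mathbb{Z}_m$, all independent. Define $\X_\star$ by
\[
x_{ijt}=u_iv_j\,\mathbf 1[t=a_i+a'_j].
\]
Its $k$-th Fourier slice has entries $m^{-1/2}(u_i\omega^{ka_i})(v_j\omega^{ka'_j})$. With probability $1-o(1)$, both $\sum_iu_i$ and $\sum_jv_j$ are at least $pn/2$. The stated rank, condition number and coherence follow.

Fix an entry $x=x_{e_0}$, so $\E x^2=p^2/m$. Let $f$ be a real polynomial of degree at most $D$, which we may take to be multilinear. It suffices to show that $\E(f(\Y)-x)^2\ge(1-\frac{D+1}{2n})\E x^2$ for $D$ in the stated range.

\textbf{Reduction to cumulants.}
This step is a version of the bound in \cite{sw}. Generate the noise by forcing each entry to $1$ with probability $\alpha$, forcing it to $0$ with probability $\alpha$, and keeping it otherwise. Let $\psi_e$ equal $1/\alpha$, $-1/\alpha$ and $0$ in these three cases. Then
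\[
\E\psi_e=0,\qquad\E\psi_e^2=2/\alpha,\qquad\E[\psi_ey_e\mid\X_\star]=1,\qquad\bar y_e:=\E[y_e\mid\X_\star]=\alpha+(1-2\alpha)x_e .
\]
For a set $H$ of indices, let $\cum_H$ be the joint cumulant of $x$ and the variables $x_e$, $e\in H$. Replacing these $x_e$ by $\bar y_e$ multiplies it by $(1-2\alpha)^{|H|}$. Put
\[
g=\sum_{|H|\le D}(1-2\alpha)^{|H|}\cum_H\prod_{e\in H}\psi_e .
\]
For $|H|\le D$, the moment--cumulant formula, grouped by the block containing $x$, gives
\[
\E\Big[g\prod_{e\in H}y_e\Big]=\sum_{B\subseteq H}(1-2\alpha)^{|B|}\cum_B\,\E\prod_{e\in H\setminus B}\bar y_e=\E\Big[x\prod_{e\in H}y_e\Big].
\]
Hence $\E[gf]=\E[xf]$, and
\begin{equation}\label{eq:cum}
\E(f-x)^2\ge\E x^2-\E g^2,\qquad\E g^2\le\sum_{|H|\le D}(2/\alpha)^{|H|}\cum_H^2 .
\end{equation}

\textbf{Bound on the cumulants.}
Let $\lambda=2np^2/m\le2n^{-\beta}$, which is below $1$ for large $n$. Fix $h\ge1$ and list $H$ as distinct indices $e_1,\dots,e_h$, with $e_l=(i_l,j_l,t_l)$. The pairs $(i_l,j_l)$, $0\le l\le h$, form a bipartite multigraph. By independence, $\cum_H=0$ unless it is connected.

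The cumulant is a linear combination of the products $\mathfrak m_\Pi=\prod_{B\in\Pi}\E\prod_{l\in B}x_{e_l}$ over the partitions $\Pi$ of $\{0,\dots,h\}$. The coefficients have absolute sum $\sum_\Pi(|\Pi|-1)!\le(h+1)^{h+1}$. By the triangle inequality in $\ell_2$,
\begin{equation}\label{eq:part}
\sum_{|H|=h}\cum_H^2\le(h+1)^{2h+2}\max_\Pi\sum_{e_1,\dots,e_h}\mathfrak m_\Pi^2 ,
\end{equation}
where the last sum runs over distinct indices whose multigraph is connected.

Fix $\Pi$ and such a multigraph, with $v$ vertices. Let $w_B$ be the size of a spanning forest of the edges in block $B$, and let $w=\sum_Bw_B$. These edges touch $v_B\ge w_B+1$ vertices. The vector $(a_{i_l}+a'_{j_l})_{l\in B}$ is uniform on a subgroup of size $m^{w_B}$. So the moment of block $B$ equals $p^{v_B}m^{-w_B}$ for $m^{w_B}$ choices of $(t_l)_{l\in B}$, and vanishes otherwise. Summing $\mathfrak m_\Pi^2$ over all $t_0,\dots,t_h$ gives at most $p^{2w+2}m^{-w}$. Adding a constant to every $t_l$ leaves $\mathfrak m_\Pi$ unchanged. With $t_0$ fixed, the sum is therefore at most $p^{2w+2}m^{-w-1}$.

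We need two lower bounds on $w$. Connectivity gives $w\ge v-1$. Next, a tube of $\X_\star$ has at most one nonzero entry. So if the multigraph contributes to \eqref{eq:part}, no block contains two parallel edges among $1,\dots,h$. A simple bipartite graph with a spanning forest of size $w_B$ has at most $w_B^2$ edges. Hence $h\le\sum_Bw_B^2\le w^2$.

There are at most $(2n)^{v-2}v^{2h}$ edge sequences on $v$ vertices, and $2\le v\le h+2$. For each contributing one,
\[
(2n)^{v-2}p^{2w+2}m^{-w-1}\le\frac{p^2}{2nm}\lambda^{w}\le\frac{\E x^2}{2n}\lambda^{\sqrt h}.
\]
Substituting in \eqref{eq:part} gives
\[
(2/\alpha)^h\sum_{|H|=h}\cum_H^2\le\frac{\E x^2}{2n}\,(2/\alpha)^h(h+2)^{4h+3}\lambda^{\sqrt h}.
\]
The logarithm of the factor after $\E x^2/(2n)$ is at most $C_\alpha h\log(h+2)-\sqrt h(\beta\log n-\log2)$. This is negative for $1\le h\le c_{\alpha,\beta}(\log n/\log\log n)^2$ and large $n$. The term $h=0$ equals $(\E x)^2=\lambda\,\E x^2/(2n)$. Therefore $\E g^2\le\frac{D+1}{2n}\E x^2$. Inserting this in \eqref{eq:cum} and summing over $e_0$ completes the proof.
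\end{proof}

\end{document}
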